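# Exact Minimax Error for Fixed-rank Tensor Regression with Finite-variance Noise in the Proportional Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the exact asymptotic minimax error of low-rank tensor regression when the noise has only a finite second moment. The coefficient tensor has order $d\ge3$, equal dimensions $p\to\infty$, fixed Tucker rank $(r,\dots,r)$ and bounded signal-to-noise ratio. The covariate entries are independent and standardized, with bounded fourth moments. The noise need only be uncorrelated with them and have second moment at most $\sigma^2$. If the ratio of the degrees of freedom to the sample size $n$ tends to $\mu\in(0,\infty)$, the minimax squared error tends to the smaller of the squared norm bound and

$$\sigma^2\frac{\beta}{1-\beta},\qquad \beta=\inf_{0<x<1}\frac{1-\{(1-x)e^{x}\}^{\mu}}{x^{d}}.$$

This error is attained with exponentially high probability, and it cannot be improved even for Gaussian noise. The displayed quantity is finite exactly when $\mu<1$, and it grows exponentially in $1/(1-\mu)$ near that threshold. The proof rests on a general theorem: under the same covariate assumption, the replica-symmetric formula for linear regression holds for every prior of bounded norm, in any dimension $e^{o(n)}$, and the error it predicts is attainable under all such noise laws at once. The results are statistical; no polynomial-time algorithm is claimed.

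## 1. Introduction

Tail-robust regression asks how much is lost when Gaussian noise is replaced by noise with a few finite moments. In terms of rates, a finite variance is usually enough. This was shown for the Huber loss by Sun et al. (2020), and for clipped data in low-rank matrix recovery by Fan et al. (2021). Li and Neykov (2026) characterized the minimax rate over general star-shaped classes by local entropy. These results hold up to unspecified constant factors.

Exact answers are known mainly for unstructured parameters. Catoni (2012) matched the Gaussian constant for a univariate mean, and Gupta et al. (2024) studied the multivariate constant. Mourtada (2022) computed the exact minimax risk of unconstrained linear regression and showed that Gaussian noise is least favourable there. That argument uses the linearity of least squares, which a rank constraint destroys.

For low-rank tensors, Han et al. (2022) established the rate $\sigma^2df/n$ under Gaussian noise, where $df$ denotes the degrees of freedom. Li et al. (2022), our starting point, combined clipping with the Huber loss for heteroscedastic finite-variance noise and i.i.d. sub-Gaussian covariate entries. They argued that heavy tails cost nothing in the order of either the error or the sample size. Shen et al. (2022) and Zhang et al. (2024) gave related estimators. The sample size of Li et al. (2022) grows at least like $p^{3/2}$, the order believed necessary in polynomial time (Luo and Zhang, 2024). Statistically, order $df$ measurements already identify the tensor (Mu et al., 2014).

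This paper asks what the best possible error is at such sample sizes, and whether heavy tails change it at all. For fixed rank, equal dimensions and bounded signal-to-noise ratio, Theorem 1 gives the answer in closed form. It is the same for Gaussian noise as for the whole finite-variance class, and the same for all standardized designs with independent entries and bounded fourth moments. It is not the value $\sigma^2df/(n-df)$ suggested by counting parameters. For third-order tensors and $n=2\,df$, it is about $1.82\sigma^2$ rather than $\sigma^2$.

The main tool, Theorem 2, reduces regression with an arbitrary bounded-norm prior to Gaussian denoising with the same prior. The formula involved is the replica-symmetric prediction of statistical physics. It was proved for product priors by Reeves and Pfister (2019) and Barbier et al. (2019, 2020). Other special cases include very sparse priors (Reeves et al., 2019), multilayer priors (Chen and Xia, 2023) and rotationally invariant matrix priors (Xu et al., 2025). Reeves (2017) proposed formulas of this type for dependent signals. In these works the noise law is given. Theorem 2 assumes no structure on the prior, and its upper bound holds at every parameter value, uniformly over unknown noise laws that may depend on the covariates. To our knowledge both theorems are new.

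The proof uses several existing ideas. Adding observations one at a time and applying a conditional central limit theorem follows Reeves and Pfister (2019); such limit theorems go back to Diaconis and Freedman (1984). The interpolation path is a discrete form of that of Barbier and Macris (2019). Scoring non-Gaussian noise by a Gaussian likelihood is as in Lapidoth (1996), and regularizing a posterior by a little side information is as in Montanari (2008). For tensors we use the denoising formula of Chen et al. (2022). The new steps are an interpolation between two noise levels that survives exponential tilting of the data, a conditioning argument that replaces independence in the prior, and the solution of the resulting optimization over all core tensors.

Section 2 fixes notation and Section 3 states the theorems. Section 4 describes the phase transition, and Section 5 discusses limitations. The proofs are in the Appendix.

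## 2. Notation and definitions

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\mathbb O^{p\times r}$ for the matrices with orthonormal columns. The letter $G$ denotes a standard Gaussian vector, and $\varphi_a$ is the density of $N(0,a)$. Mutual information, Kullback–Leibler divergence and total variation distance are $I$, $\mathrm{KL}$ and $\mathrm{TV}$. Put

$$g(s)=s-1-\log s,\qquad h(x)=-x-\log(1-x).$$

For a symmetric matrix $Q$ with eigenvalues in $[0,1)$, $h(Q)$ is the sum of $h$ over its eigenvalues. Constants $L\ge3$ and $\Lambda>0$ are fixed throughout.

**Definition 1 (Tucker rank).** An order-$d$ tensor on $\mathbb R^p$ has rank at most $(r,\dots,r)$ if it equals

$$[\![\mathcal S;U_1,\dots,U_d]\!]:=\mathcal S\times_1U_1\cdots\times_dU_d$$

for a core $\mathcal S\in\mathbb R^{r\times\cdots\times r}$ and $U_k\in\mathbb O^{p\times r}$. We put $df=r^d+dpr$.

**Definition 2 (Admissible law).** A law of $(X,y)\in\mathbb R^D\times\mathbb R$ is admissible at level $\sigma$ if $y=\langle X,\theta\rangle+\varepsilon$, where:

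1. the coordinates of $X$ are independent, with mean $0$, variance $1$ and fourth moment at most $L$;
2. $\mathbb E[\varepsilon X]=0$ and $\mathbb E\varepsilon^2\le\sigma^2$;
3. $\|\theta\|\le\Lambda\sigma$.

A law of $X$ satisfying condition 1 is an admissible design. Note that $\theta=\mathbb E[yX]$.

**Definition 3 (Potential).** Let $\sigma=1$, and let $\mathbb B\subset\mathbb R^D$ be the closed ball of radius $\Lambda$. A denoising family is a jointly measurable collection of maps $f_s:\mathbb R^D\to\mathbb B$, $0<s\le1$. For $\theta\in\mathbb B$ and a given $n$, define

$$R(\theta,s)=\mathbb E\|f_s(\theta+G/\sqrt{ns})-\theta\|^2,\qquad j(\theta,s)=\int_0^sR(\theta,u)\,du,$$

$$\Phi(\theta,s)=j(\theta,s)+g(s).$$

Let $s(\theta)$ be the largest global minimizer of $\Phi(\theta,\cdot)$ on $(0,1]$, and put

$$e(\theta)=\frac1{s(\theta)}-1.$$

Since $R\le4\Lambda^2$, every minimizer is at least $s_0:=1/(1+4\Lambda^2)$.

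The *Bayes family* of a prior $\pi$ on $\mathbb B$ consists of its posterior means. Write $N_s=N(0,I/(ns))$. For this family, and every $\theta\in\mathbb B$,

$$j(\theta,s)=\frac2n\mathrm{KL}(\delta_\theta*N_s\,\|\,\pi*N_s)
=-\frac2n\mathbb E\log\int e^{\sqrt{ns}\langle a,G\rangle-ns\|a-\theta\|^2/2}\,\pi(da).\tag{1}$$

This is the identity of Verdú (2010); it also follows from (B.8) below. Averaging over another prior $\nu$ gives

$$\mathbb E_\nu j(\theta,s)=\frac2nI_\nu(\theta;\theta+G/\sqrt{ns})+\frac2n\mathrm{KL}(\nu*N_s\,\|\,\pi*N_s).\tag{2}$$

## 3. Main result

### 3.1. Model and theoretical results

We observe $n$ independent copies of $(\mathcal X,y)$ with

$$y=\langle\mathcal X,\mathcal A^*\rangle+\varepsilon.$$

The law is admissible at level $\sigma$ with $D=p^d$, and $\mathcal A^*$ has rank at most $(r,\dots,r)$. Define

$$\beta_d(\mu)=\inf_{0<x<1}\frac{1-e^{-\mu h(x)}}{x^d},\qquad
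\mathcal E_d(\mu)=\frac{\beta_d(\mu)}{1-\beta_d(\mu)}.$$

Letting $x\to1$ shows that $\beta_d\le1$. We set $\mathcal E_d=\infty$ when $\beta_d=1$.

**Theorem 1.** *Fix $d\ge3$, $r\ge1$ and $\mu\in(0,\infty)$. Let $p\to\infty$ with $df/n\to\mu$, and put $\mathcal E=\min\{\Lambda^2,\mathcal E_d(\mu)\}$. For every $\eta>0$ the following hold.*

*(1) There are $c>0$ and estimators $\widehat{\mathcal A}$ such that, for all large $p$ and every law in the model,*

$$\mathbb P\big(\|\widehat{\mathcal A}-\mathcal A^*\|^2>\sigma^2(\mathcal E+\eta)\big)\le e^{-cn}.$$

*The estimators use $r,L,\Lambda,\sigma$ and $\eta$, but not the law of the design or of the noise.*

*(2) Take any sequence of admissible designs, with independent $N(0,\sigma^2)$ noise. Every sequence of estimators satisfies*

$$\inf_{\mathcal A^*}\mathbb P\big(\|\widehat{\mathcal A}-\mathcal A^*\|^2\le\sigma^2(\mathcal E-\eta)\big)\to0,$$

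*where the infimum is over tensors of rank at most $(r,\dots,r)$ and norm at most $\Lambda\sigma$.*

*In particular, the minimax mean squared error divided by $\sigma^2$ converges to $\mathcal E$.*

**Remark 1.** Li et al. (2022) assume $\mathbb E[\varepsilon\mid\mathcal X]=0$ and $\{\mathbb E(\mathbb E[\varepsilon^2\mid\mathcal X])^k\}^{1/k}\le M$ for some $k>1$. This noise class is contained in ours with $\sigma^2=M$, and it contains $N(0,M)$. Theorem 1 therefore gives its exact minimax error as well.

**Remark 2.** No condition number or smallest singular value enters. The proof identifies a least favourable family: randomly rotated tensors with $r$ orthogonal components of equal size and squared norm just below $\sigma^2\mathcal E$. For these, no estimator is asymptotically correlated with $\mathcal A^*$.

### 3.2. Generalization to arbitrary structure

The next theorem does not refer to tensors. By rescaling we take $\sigma=1$.

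**Theorem 2.** *For every $\eta\in(0,1/2)$ there is $c=c(\eta,L,\Lambda)>0$ such that the following hold whenever $\log(2D)\le cn$.*

*(1) For every denoising family there is a $\mathbb B$-valued estimator, based on $\lceil(1+\eta)n\rceil$ observations, such that under every admissible law*

$$\mathbb P\big(\|\widehat\theta-\theta\|^2>e(\theta)+\eta\big)\le e^{-cn}.$$

*(2) Let $\pi$ be any prior on $\mathbb B$, and define $\Phi$ and $e$ from its Bayes family. Take any admissible design, with independent $N(0,1)$ noise. Every estimator based on $\lfloor(1-\eta)n\rfloor$ observations has Bayes risk*

$$\mathbb E\|\widehat\theta-\theta\|^2\ge\mathbb E_\pi e(\theta)-\eta.$$

*Moreover,*

$$\Big|\frac2nI\big(\theta;(X_i,y_i)_{i\le n}\big)-\mathbb E_\pi\min_{0<s\le1}\Phi(\theta,s)\Big|\le\eta.$$

**Remark 3.** Up to the slack $\eta$, Gaussian noise is thus least favourable for every such prior, and the Bayes risk is the same for all admissible designs. The minimum is taken separately at each $\theta$, because a general prior may mix components of different difficulty.

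**Remark 4.** If $R(\theta,s)\le\mu/s$ for some $\mu<1$, then $\Phi(\theta,\cdot)$ is strictly decreasing on $(0,1-\mu)$, so $e(\theta)\le\mu/(1-\mu)$. This is the relation between denoising and regression proposed for message passing by Donoho et al. (2013), obtained here without any regularity of the denoiser. In general the global minimizer can lie beyond the first stationary point of $\Phi$, and $e(\theta)$ is then smaller than the message-passing prediction.

## 4. Phase transition phenomenon

**Corollary 1.** *Let $d\ge3$.*

1. *$\mathcal E_d(\mu)<\infty$ if and only if $\mu<1$.*
2. *As $\mu\to0$, $\mathcal E_d(\mu)/\mu\to c_d:=\min_{0<x<1}h(x)/x^d$.*
3. *As $\mu\uparrow1$, $(1-\mu)\log\mathcal E_d(\mu)\to\log d-1$.*

The sharp sample threshold is therefore $n=df$. For $\mu\ge1$, the zero estimator is asymptotically minimax for every fixed $\Lambda$. For $\mu<1$, the limiting error stays bounded as $\Lambda$ grows.

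Near the threshold, the error of least squares in a Gaussian linear model with $df$ parameters grows like $1/(1-\mu)$. The tensor error grows exponentially in this quantity. Far from the threshold, the two differ by the factor $c_d$, with $c_3\approx1.456$. Table 1 gives some intermediate values.

**Table 1.** Limiting squared error divided by $\sigma^2$, for $\Lambda^2\ge2$, evaluated from the formulas.

| $n/df$ | 10 | 4 | 2 |
|---|---|---|---|
| Third-order tensors, $\mathcal E_3(\mu)$ | 0.166 | 0.527 | 1.82 |
| Linear least squares, $\mu/(1-\mu)$ | 0.111 | 0.333 | 1.00 |

## 5. Discussion

In the setting of Theorem 1, finite-variance noise changes neither the limiting minimax error nor the sample threshold, even when it depends on the covariates.

The estimator is obtained from an infinite-dimensional convex feasibility problem. In view of Luo and Zhang (2024), we do not expect a polynomial-time version for tensors at $n\asymp df$. The error terms in Theorem 2 are additive, so it is sharp when the squared error is of order $\sigma^2$. Both theorems fix a bound on the signal-to-noise ratio and use a known bound on the noise variance.

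Theorem 2 also applies to growing ranks and unequal dimensions, but we have not evaluated the potential in those cases. The exact error when the noise has only $1+\delta$ moments, $\delta<1$, is not determined here.

## Appendix A. Proof of Theorem 1

We take $\sigma=1$ and use Theorem 2, which is proved independently in Appendix B. For a core $\mathcal S$, let $\pi_{\mathcal S}$ be the law of $[\![\mathcal S;U_1,\dots,U_d]\!]$ with independent Haar-distributed $U_k$. For symmetric $r\times r$ matrices $\mathbf Q=(Q_1,\dots,Q_d)$ with $0\preceq Q_k\prec I$, put

$$e_{\mathcal S}(\mathbf Q)=\|\mathcal S\|^2-\langle\mathcal S,[\![\mathcal S;Q_1,\dots,Q_d]\!]\rangle,\qquad
\bar h(\mathbf Q)=\frac1{dr}\sum_{k=1}^dh(Q_k).$$

**Lemma 1.** *Let $\mathcal A\sim\pi_{\mathcal S}$ and $df/n\to\mu$. Uniformly over $\|\mathcal S\|\le\Lambda$ and $0<s\le1$,*

$$\frac2nI(\mathcal A;\mathcal A+G/\sqrt{ns})\to i_{\mathcal S}(s):=\min_{\mathbf Q}\{s\,e_{\mathcal S}(\mathbf Q)+\mu\bar h(\mathbf Q)\}.$$

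*Proof.* We use Theorem 1.1 of Chen et al. (2022), which states the following. Fix $k$ and an order-$d$ tensor $\mathcal T$ on $\mathbb R^k$. Let $V\in\mathbb R^{p\times k}$ be random with $\|V\|^2\le pk$. For $t\ge0$ and $H\succeq0$, observe

$$\sqrt{2t/p^{d-1}}\,[\![\mathcal T;V,\dots,V]\!]\qquad\text{and}\qquad V\sqrt{2H}$$

in independent standard Gaussian noise. Let $pF_p(t,H)$ be the log likelihood ratio of these observations against pure noise. Suppose that $\mathbb EF_p(0,\cdot)$ converges pointwise to a $C^1$ function $\psi$, and that $\mathbb E\sup|F_p-\mathbb EF_p|^2\to0$ for the supremum over any compact set. Then

$$\mathbb EF_p(t,0)\to\sup_{Q\succeq0}\inf_{H\succeq0}\big\{\psi(H)-\langle Q,H\rangle+t\langle\mathcal T,[\![\mathcal T;Q,\dots,Q]\!]\rangle\big\}.\tag{A.1}$$

We also use two standard facts. For a signal $\xi$, the mean log likelihood ratio is $\frac12\mathbb E\|\xi\|^2-I(\xi;\xi+G)$. For coupled signals,

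$$|I(\xi;\xi+G)-I(\xi';\xi'+G)|\le\|\xi-\xi'\|_{L^2}\max\{\|\xi\|_{L^2},\|\xi'\|_{L^2}\}.\tag{A.2}$$

Indeed, along $\xi_u=(1-u)\xi+u\xi'$ the derivative of the information is $\mathbb E\operatorname{tr}\operatorname{Cov}(\xi'-\xi,\xi_u\mid\xi_u+G)$ (Palomar and Verdú, 2006).

Take $k=dr$, and let $V/\sqrt p$ be Haar on $\mathbb O^{p\times dr}$. Split the columns into $d$ groups of size $r$. Let $\mathcal T$ equal $\mathcal S$ on the block $(1,2,\dots,d)$ and vanish elsewhere.

By polar decomposition, $V$ can be coupled with a standard Gaussian matrix at mean squared distance $O(1)$. Hence (A.2) gives

$$\psi(H)=\operatorname{tr}H-\tfrac12\log\det(I+2H).$$

By rotation invariance, the law of the process $F_p$ given $V$ does not depend on $V$. Given $V$, each value of $F_p$ is an $O(p^{-1/2})$-Lipschitz function of the Gaussian noise. On compact sets, $F_p$ is also Lipschitz in $(\sqrt t,\sqrt H)$ with a constant bounded in $L^2$, because the injective norm of a Gaussian tensor is $O(\sqrt p)$ in $L^2$. Gaussian concentration on a finite net now gives the required uniform concentration.

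The infimum of $\psi(H)-\langle Q,H\rangle$ equals $-h(Q)/2$ if $Q\prec I$, attained at $I+2H=(I-Q)^{-1}$. Otherwise it is $-\infty$. The last term of (A.1) involves only the diagonal blocks of $Q$. By Fischer's determinant inequality, we may therefore take $Q$ block diagonal. Setting $2tp=ns$ gives the claimed limit for mutually orthogonal factors.

Orthonormalizing each group of the Gaussian matrix separately gives independent Haar factors, at $L^2$ distance $O(p^{-1/2})$ from these. By (A.2) the limit is unchanged. Finally, (A.2) gives equicontinuity in $(\mathcal S,s)$, so the convergence is uniform. ∎

Put $\Phi_{\mathcal S}=i_{\mathcal S}+g$. Minimizing first over $s$ shows that the minimizers of $\Phi_{\mathcal S}$ are exactly the numbers $1/(1+e_{\mathcal S}(\mathbf Q))$, where $\mathbf Q$ minimizes

$$\log(1+e_{\mathcal S}(\mathbf Q))+\mu\bar h(\mathbf Q).\tag{A.3}$$

**Lemma 2.** *(1) For every core, every minimizer of (A.3) satisfies $e_{\mathcal S}(\mathbf Q)\le\min\{\|\mathcal S\|^2,\mathcal E_d(\mu)\}$.*

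*(2) Let $\mathcal S$ be diagonal with $r$ entries $\lambda/\sqrt r$, where $\lambda^2<\mathcal E_d(\mu)$. Then the only minimizer is $\mathbf Q=0$.*

*Proof.* Put $\ell(q)=-\log(1-q^d)$. Then

$$\frac{dh}{d\ell}=\frac1d\big(q^{2-d}+\dots+q^{-1}+1+q\big).\tag{A.4}$$

For $d\ge3$ this decreases strictly to $1$ on $(0,1)$. So $h$ is a concave function of $\ell$ that vanishes at $0$, and is therefore subadditive in $\ell$.

Let $q_{k,i}$ be the eigenvalues of $Q_k$. Let $w_{i_1\dots i_d}$ be the squared entries of $\mathcal S$ in the corresponding eigenbases. Then

$$e_{\mathcal S}(\mathbf Q)=\sum w_{i_1\dots i_d}\Big(1-\prod_kq_{k,i_k}\Big)\le\|\mathcal S\|^2.$$

(1) Fix $x\in(0,1)$. Form $\mathbf Q'$ by replacing each eigenvalue $q$ with

$$q'=\{x^d+(1-x^d)q^d\}^{1/d}.$$

Hölder's inequality gives $\prod_kq'_{k,i_k}\ge x^d+(1-x^d)\prod_kq_{k,i_k}$. Hence

$$e_{\mathcal S}(\mathbf Q')\le(1-x^d)\,e_{\mathcal S}(\mathbf Q).$$

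Also $\ell(q')=\ell(q)+\ell(x)$, so $\bar h(\mathbf Q')\le\bar h(\mathbf Q)+h(x)$. If $\mathbf Q$ is a minimizer and $v=e_{\mathcal S}(\mathbf Q)$, comparison with $\mathbf Q'$ yields

$$\log(1+v)\le\log\{1+(1-x^d)v\}+\mu h(x).$$

Equivalently, $v/(1+v)\le(1-e^{-\mu h(x)})/x^d$. Now take the infimum over $x$.

(2) Each unfolding of $\mathcal S$ has Gram matrix $(\lambda^2/r)I$, so all one-index marginals of $w$ equal $\lambda^2/r$. Apply $\prod_kq_k\le d^{-1}\sum_kq_k^d$ and then the concavity of the logarithm. This bounds (A.3) below by the average, over all $dr$ eigenvalues $q$, of

$$\log\{1+\lambda^2(1-q^d)\}+\mu h(q).$$

Since $\lambda^2/(1+\lambda^2)<\beta_d(\mu)$, this exceeds $\log(1+\lambda^2)$ whenever $q>0$. ∎

The function $\beta_d$ is an infimum of concave functions of $\mu$, so it is continuous on $(0,\infty)$. Thus $\mathcal E$ is continuous in $\mu$.

**Proof of part (1).** Let $\pi$ be the uniform mixture of the priors $\pi_{\mathcal S}$ over a $1/p$-net of the cores of norm at most $\Lambda$. The net can be chosen with log cardinality $O(\log p)$. We use the Bayes family of $\pi$.

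By invariance, $j(\cdot,s)$ is constant on the support of each $\pi_{\mathcal S}$. For a core in the net, the divergence in (2) with $\nu=\pi_{\mathcal S}$ is $O(\log p)$. By (1), $j(\cdot,s)$ is $4\Lambda$-Lipschitz on $\mathbb B$. Lemma 1 therefore gives

$$\Phi(\mathcal A,s)-\Phi_{\mathcal S}(s)\to0,$$

uniformly over $s\in[s_0,1]$ and all tensors $\mathcal A$ in the model, where $\mathcal S$ is a core of $\mathcal A$.

Take any sequence of such tensors. Along a subsequence, the cores converge to some $\mathcal S$ and $s(\mathcal A)$ converges to a minimizer of $\Phi_{\mathcal S}$. Lemma 2(1) thus gives $\limsup_p\sup_{\mathcal A}e(\mathcal A)\le\mathcal E$.

Now run this argument with $\lfloor n/(1+\eta')\rfloor$ in place of $n$, which replaces $\mu$ by $(1+\eta')\mu$. Apply Theorem 2(1) with slack $\eta'$. For small $\eta'$, continuity in $\mu$ gives part (1).

**Proof of part (2).** Choose $\lambda>0$ with $\mathcal E-\eta/2<\lambda^2<\mathcal E$. Draw $\mathcal A^*$ from $\pi_{\mathcal S}$, with the diagonal core of Lemma 2(2). Choose $b>0$ so small that $\lambda^2<\mathcal E_d(\mu/(1+2b))$.

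At sample size $\lceil(1+2b)n\rceil$, invariance, (2) and Lemmas 1 and 2(2) give $e(\mathcal A^*)\to\lambda^2$. Apply Theorem 2(2) with arbitrarily small slack. It shows that the Bayes risk from $n+\lceil bn\rceil$ observations is at least $\lambda^2-o(1)$.

Let $\widehat{\mathcal A}$ use the first $n$ observations, and write it as a multiple of a unit tensor $\mathcal U$. Let $\widehat a$ be the average of $y_i\langle\mathcal X_i,\mathcal U\rangle$ over the other $\lceil bn\rceil$ observations. Conditionally, it has mean $\langle\mathcal A^*,\mathcal U\rangle$ and variance $O(1/n)$. Hence

$$\mathbb E\|\widehat a\,\mathcal U-\mathcal A^*\|^2=\lambda^2-\mathbb E\langle\mathcal A^*,\mathcal U\rangle^2+o(1).$$

It follows that $\mathbb E\langle\mathcal A^*,\mathcal U\rangle^2\to0$. Since $\|\widehat{\mathcal A}-\mathcal A^*\|^2\ge\lambda^2-\langle\mathcal A^*,\mathcal U\rangle^2$, part (2) follows. The estimator of part (1) is bounded, so the assertion on mean squared error follows as well. ∎

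**Proof of Corollary 1.** We have

$$1-\beta_d(\mu)=\sup_{0<x<1}\frac{e^{-\mu h(x)}-e^{-\ell(x)}}{1-e^{-\ell(x)}}.\tag{A.5}$$

By (A.4), $h/\ell$ decreases strictly to $1$. This proves the first assertion.

Treating $h(x)\le c_d$ and $h(x)>c_d$ separately gives $c_d\mu e^{-c_d\mu}\le\beta_d(\mu)\le c_d\mu$. This proves the second.

For the third, $h-\ell$ increases to $b:=\log d-1$. For $\alpha>0$, the choice $\ell=(b+\alpha)/(1-\mu)$ gives $\mu h\le\ell-\alpha$, and so $1-\beta_d\ge(e^\alpha-1)e^{-\ell}$.

Conversely, the ratio in (A.5) is positive only if $h/\ell<1/\mu$. As $\mu\uparrow1$, this forces $\ell\to\infty$ and $(1-\mu)\ell>\mu(h-\ell)=b-o(1)$. The ratio is then at most $2e^{-\mu\ell}$. Letting $\alpha\to0$ completes the proof. ∎

## Appendix B. Proof of Theorem 2

To obtain exponential probability bounds, we work with data whose law is only close to a product law.

A *perturbed experiment* $\mathsf Q$ is a joint law of an index $J$ and at least $n$ observations $O_i=(X_i,y_i)$. The index specifies a reference law $P_J$ with coefficient $\theta\in\mathbb B$. Each $P_J$ is admissible at level $1$, except that we allow $\mathbb E\varepsilon^2\le1+\zeta$ for some $\zeta\in[0,1]$. Write $O^i=(O_1,\dots,O_i)$ and

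$$\tau_i=\mathbb E\,\mathrm{KL}\big(\mathsf Q(O_i\in\cdot\mid J,O^{i-1})\,\|\,P_J\big),\qquad \mathcal K=\sum_i\tau_i.$$

By the chain rule, $\mathcal K$ is the mean divergence of the law of the data given $J$ from the product of copies of $P_J$.

Let $W$ be an independent standard Brownian motion in $\mathbb R^D$, and put $B(s)=s\sqrt n\,\theta+W(s)$. Observing $B$ up to time $s$ is equivalent to observing $\theta+G/\sqrt{ns}$. Let $m_i(s)$ and $C_i(s)$ be the mean and covariance of $\theta$ given $(O^i,B(s))$, and put

$$v_i(s)=\mathbb E\|\theta-m_i(s)\|^2.$$

This is at most $\Lambda^2$ and nonincreasing in both $i$ and $s$. The standard Gaussian channel identities (Guo et al., 2005; Payaró and Palomar, 2009) give

$$\int_S^Tv_i=\frac2nI(J;B(T)\mid O^i,B(S)),\qquad \frac{d}{ds}v_i(s)=-n\,\mathbb E\|C_i(s)\|^2.\tag{B.1}$$

Since $B$ is independent of the data given $J$, the chain rule yields

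$$\int_S^T(v_{i-1}-v_i)=\frac2nI(O_i;B(T)\mid O^{i-1},B(S)).\tag{B.2}$$

Our error terms are controlled by

$$\begin{aligned}\delta_i(s)={}&\mathbb E\big|\|\theta-m_i(s)\|^2-v_i(s)\big|+(\mathbb E\|C_i(s)\|^2)^{1/4}\\&+\mathbb E\|\theta-m_i(s)\|_\infty+\{v_i(s)-v_i(s+1/n)\},\end{aligned}$$

$$\mathcal D(\mathsf Q)=\frac1n\sum_{i=1}^n\Big(\int_0^2\delta_{i-1}(s)\,ds+\tau_i\Big)+\zeta+\frac1n.$$

We set $B(\infty)=J$ and $v_i(\infty)=\delta_i(\infty)=0$. Constants $C$ depend only on $L$, $\Lambda$ and any indicated subscript.

Steps (1) and (2) give bounds in terms of $\mathcal D$, and Step (3) makes $\mathcal D$ small. Steps (4) and (5) prove the two parts of the theorem.

### Step (1): The information in one observation

**Lemma 3.** *For $\alpha>0$ and $0\le S\le T\le\infty$,*

$$2I(O_i;B(T)\mid O^{i-1},B(S))\ge\log\frac{1+v_{i-1}(S)}{1+v_{i-1}(T)}-\alpha-C_\alpha\{\delta_{i-1}(S)+\delta_{i-1}(T)+\tau_i+\zeta\}.$$

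*Proof.* Put $H=(O^{i-1},B(S))$, $U=B(T)$ and $O_i=(X,y)$. Write

$$m=\mathbb E[\theta\mid H],\qquad m'=\mathbb E[\theta\mid H,U],\qquad \Delta=m'-m.$$

Let $v=v_{i-1}(S)$ and $v'=v_{i-1}(T)$, so that $w:=v-v'=\mathbb E\|\Delta\|^2$. Let $\delta=\delta_{i-1}(S)+\delta_{i-1}(T)$.

Let $\widetilde{\mathbb E}$ denote expectation when $O_i$ is redrawn from $P_J$, independently of $(H,U)$ given $J$. By Pinsker's inequality, this changes the joint law of $(J,H,U,O_i)$ by at most $\sqrt{\tau_i/2}$ in total variation.

*A conditional central limit theorem.* Let $\Delta'$ be a conditionally independent copy of $\Delta$ given $H$. We claim that

$$\mathbb E\big|\|\Delta\|^2-w\big|+\mathbb E|\langle\Delta,\Delta'\rangle|+\mathbb E\|\Delta\|_\infty\le C\delta.\tag{B.3}$$

For the first term, use

$$\|\Delta\|^2=\|\theta-m\|^2-\|\theta-m'\|^2-2\langle\theta-m',\Delta\rangle,$$

together with $\mathbb E\langle\theta-m',\Delta\rangle^2\le4\Lambda^2\mathbb E\|C_{i-1}(T)\|$. For the second, $\operatorname{Cov}(\Delta\mid H)\preceq C_{i-1}(S)$ gives $\mathbb E\langle\Delta,\Delta'\rangle^2\le\mathbb E\|C_{i-1}(S)\|^2$. The third follows from Jensen's inequality.

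Comparing characteristic functions coordinate by coordinate shows that every admissible design satisfies

$$\big|\mathbb Ee^{\mathrm i\langle X,b\rangle}-e^{-\|b\|^2/2}\big|\le C\|b\|_\infty\|b\|^2\qquad(b\in\mathbb R^D).$$

Let $\mathbb E_\Delta$ average over the law of $\Delta$ given $H$, with $(X,y)$ held fixed. Expand the square below using two copies of $\Delta$, apply the last bound conditionally on $(J,H)$, and use (B.3). This gives

$$\widetilde{\mathbb E}\,\big|\mathbb E_\Delta e^{\mathrm it\langle X,\Delta\rangle}-e^{-t^2w/2}\big|^2\le C(t^2+|t|^3)\delta.$$

Fourier inversion, with the integrable weight $e^{-(1+v')t^2/2}$, then yields

$$\widetilde{\mathbb E}\sup_{z\in\mathbb R}\big|\mathbb E_\Delta\varphi_{1+v'}(z-\langle X,\Delta\rangle)-\varphi_{1+v}(z)\big|\le C\sqrt\delta.\tag{B.4}$$

*A bounded test function.* Put $z=y-\langle X,m\rangle$ and $\xi=\langle X,\Delta\rangle$. For $A\ge1$ define

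$$F=\log\frac{\varphi_{1+v'}(z-\xi)}{\varphi_{1+v}(z)},\qquad F_A=\max(F,-A)\,\mathbf 1_{\{|z|\le A\}}.$$

Then $|F_A|\le C_A$. Let $\varsigma=\widetilde{\mathbb E}\varepsilon^2\le1+\zeta$. Conditions 1 and 2 of Definition 2 give $\widetilde{\mathbb E}z^2=\varsigma+v$ and $\widetilde{\mathbb E}(z-\xi)^2=\varsigma+v'$. Hence

$$2\widetilde{\mathbb E}F=\log\frac{1+v}{1+v'}+(1-\varsigma)\Big(\frac1{1+v'}-\frac1{1+v}\Big)\ge\log\frac{1+v}{1+v'}-\zeta.$$

Since $v\ge v'$, we have $F\le C+|z\xi|$. Also $\widetilde{\mathbb E}\xi^4\le C$. Hölder's and Chebyshev's inequalities therefore give

$$\widetilde{\mathbb E}F_A\ge\widetilde{\mathbb E}F-CA^{-1/2}.$$

Put $\Gamma(H,O_i)=\mathbb E_\Delta e^{F_A}$, which is at most $C_A$. It equals $1$ when $|z|>A$. When $|z|\le A$, use $e^{F_A}\le e^F+e^{-A}$ and (B.4). This gives

$$\widetilde{\mathbb E}\Gamma\le1+e^{-A}+C_A\sqrt\delta.$$

The Donsker–Varadhan inequality and $\log x\le x-1$ give

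$$I(O_i;U\mid H)\ge\mathbb EF_A-\mathbb E\Gamma+1.$$

Replacing $\mathbb E$ by $\widetilde{\mathbb E}$ costs at most $C_A\sqrt{\tau_i}$. Choose $A$ large in terms of $\alpha$, and bound each term $C_A\sqrt x$ by $\alpha/8+C_\alpha x$. ∎

### Step (2): Interpolation

**Lemma 4.** *Let $0<\alpha\le1$.*

*(1) Let $s_*\in[s_0,1]$, $0<t\le s_0/2$ and $b\ge0$. Suppose that*

$$\int_s^{s_*}v_0\le g(s)-g(s_*)+b\qquad\text{for all }0<s\le s_*.\tag{B.5}$$

*Then*

$$v_n(t+\alpha)\le\frac1{s_*-t}-1+\frac{b+\alpha+C_\alpha\mathcal D}{t}.$$

*(2) In all cases,*

$$\frac2nI(J;O^n)\ge\min_{0<s\le1}\Big\{\int_0^sv_0+g(s)\Big\}-C\alpha-C_\alpha\mathcal D.$$

*Proof.* We use the identity

$$g(a)=\max_{v>-1}\{\log(1+v)-av\},\tag{B.6}$$

in which the maximum is attained when $a=1/(1+v)$.

Choose $S_n$ uniformly in $[0,\alpha]$, and define backwards

$$a_i=\frac1{1+v_{i-1}(S_i)},\qquad S_{i-1}=S_i+\frac{a_i}n.$$

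Because $v_{i-1}$ is nonincreasing, the map $S_i\mapsto S_{i-1}$ is increasing and does not contract distances. Each $S_i$ therefore has density at most $1/\alpha$. All information quantities below are computed with $S_n$ fixed. Put $\bar a=n^{-1}\sum_ia_i=S_0-S_n$.

(1) Put $a=s_*-t$ and $T_i=S_n+t+a(n-i)/n$. Each $T_i$ also has density at most $1/\alpha$, and all $S_i,T_i$ lie in $[0,2]$. Let

$$M_i=\int_{S_i}^{T_i}v_i.$$

Suppose $S_i\le T_i$, and write $v=v_{i-1}(S_i)$ and $v'=v_{i-1}(T_i)$. Then

$$M_{i-1}-M_i=\int_{S_i}^{T_i}(v_{i-1}-v_i)+\int_{T_i}^{T_{i-1}}v_{i-1}-\int_{S_i}^{S_{i-1}}v_{i-1}.$$

The second integral is at least $(av'-\delta_{i-1}(T_i))/n$, and the third is at most $a_iv/n$. By (B.2), Lemma 3 and (B.6),

$$\begin{aligned}n(M_{i-1}-M_i)&\ge\{\log(1+v)-a_iv\}-\{\log(1+v')-av'\}-\rho_i\\&\ge g(a_i)-g(a)-\rho_i,\end{aligned}\tag{B.7}$$

where $\rho_i=\alpha+C_\alpha\{\delta_{i-1}(S_i)+\delta_{i-1}(T_i)+\tau_i+\zeta\}$. By the density bounds, we can fix $S_n$ so that

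$$\rho:=\frac1n\sum_{i=1}^n\rho_i\le\alpha+C_\alpha\mathcal D.$$

Suppose first that $S_i\le T_i$ for all $i\ge0$. Then $\bar a\le s_*$, and $M_0\le\int_{\bar a}^{s_*}v_0$ by monotonicity. Sum (B.7), and use the convexity of $g$ and (B.5):

$$M_n\le M_0+g(a)-g(\bar a)+\rho\le g(a)-g(s_*)+b+\rho\le(1/a-1)t+b+\rho.$$

Otherwise let $k$ be the largest index with $S_k>T_k$. Then $M_k\le0$, and

$$\frac1n\sum_{i>k}(a_i-a)=S_k-T_k+t\le t+\frac1n.$$

Convexity gives $g(a)-g(a_i)\le(1/a-1)(a_i-a)$. Summing (B.7) over $i>k$ yields

$$M_n\le(1/a-1)(t+1/n)+\rho.$$

In both cases, $M_n\ge t\,v_n(t+\alpha)$ completes the proof of (1).

(2) Let $M_i'=\frac2nI(J;O^i,B(S_i))$. We may assume that $I(J;O^n)<\infty$. Then

$$M_i'-M_{i-1}'=\frac2nI(J;O_i\mid O^{i-1},B(S_i))-\int_{S_i}^{S_{i-1}}v_{i-1}.$$

By Lemma 3 with $T=\infty$, this is at least $(g(a_i)-\rho_i)/n$, where $\rho_i$ now omits the term in $T_i$. Fix $S_n$ as before and sum:

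$$M_n'\ge\int_0^{\bar a}v_0+g(\bar a)-\rho.$$

Finally, $M_n'\le\frac2nI(J;O^n)+\alpha\Lambda^2$. ∎

### Step (3): Conditioning on a finite label

In this step and the next two, we consider arbitrary sequences of perturbed experiments with

$$\log(2D)=o(n),\qquad \mathcal K=o(n),\qquad \zeta=o(1).\tag{$*$}$$

A *label* is a function of $(J,O^n)$ whose number of values is bounded along the sequence. Given a label $\omega$, the conditional law $\mathsf Q^\omega$ is again a perturbed experiment. We mark its quantities with a superscript $\omega$.

**Lemma 5.** *For every integer $K\ge1$ and every label $\omega_0$, there is a label $\omega$ that determines $\omega_0$ and satisfies*

$$\mathbb E\,\mathcal D(\mathsf Q^\omega)\le CK^{-1/2}+o(1).$$

*Proof.* For any label,

$$\mathbb E\sum_{i\le n}\tau_i^\omega=\sum_{i\le n}\tau_i+I(\omega;O^n\mid J)=o(n).$$

The last three terms of $\delta_i$ have integral $o(1)$, uniformly in $i$ and in the experiment. Indeed, by (B.1) and monotonicity, the integrals of $\mathbb E\|C_i(s)\|^2$ and of $v_i(s)-v_i(s+1/n)$ are at most $\Lambda^2/n$. Comparing both $\theta$ and $m_i(s)$ with $B(s)/(s\sqrt n)$ gives

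$$\mathbb E\|\theta-m_i(s)\|_\infty\le2\sqrt{2\log(2D)/(ns)}.$$

It remains to make the squared error $E_i(s)=\|\theta-m_i(s)\|^2$ concentrate. Put

$$Z(s)=\int e^{\sqrt n\langle a-\theta,W(s)\rangle-ns\|a-\theta\|^2/2}\,\mathsf Q(\theta\in da\mid O^i).$$

Itô's formula gives

$$\log Z(s)=\sqrt n\int_0^s\langle m_i(u)-\theta,dW(u)\rangle-\frac n2\int_0^sE_i(u)\,du.\tag{B.8}$$

Given $(J,O^n)$, the left side is a $2\Lambda\sqrt n$-Lipschitz function of $W(s)$. Both it and the stochastic integral thus have conditional variance at most $4\Lambda^2ns$. For $s\le2$, the conditional variance of $\int_0^sE_i$ is therefore at most $C/n$.

Let $i_k=\lfloor kn/K\rfloor$ and $I_l=[l/K,(l+1)/K]$. For $0\le k<K$ and $0\le l<2K$, let $c_{kl}$ be the conditional mean of $K\int_{I_l}E_{i_k}$ given $(J,O^n)$, rounded to a multiple of $1/K$. Define $\omega=(\omega_0,(c_{kl}))$.

Revealing this label barely changes the posterior means. As in (B.2), for every $i$,

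$$\int_0^2\mathbb E\|m_i^\omega(s)-m_i(s)\|^2ds=\frac2nI(\omega;B(2)\mid O^i)=O(1/n).\tag{B.9}$$

The squared distance to $\theta$ is $4\Lambda$-Lipschitz on $\mathbb B$. It follows that

$$\mathbb E\Big|K\int_{I_l}E_{i_k}^\omega-c_{kl}\Big|\le\frac1K+o(1).$$

Now put

$$o_{kl}=\mathbb Ev^\omega_{i_k}(l/K)-\mathbb Ev^\omega_{i_{k+1}}((l+1)/K).$$

For $i_k\le i\le i_{k+1}$ and $s\in I_l$, orthogonality of conditional expectations gives $\mathbb E\|m_i^\omega(s)-m^\omega_{i_k}(l/K)\|^2\le o_{kl}$. On this cell, therefore,

$$\mathbb E|E_i^\omega(s)-v_i^\omega(s)|\le2\,\mathbb E|E_i^\omega(s)-c_{kl}|\le C\sqrt{o_{kl}}+\frac2K+o(1).$$

The numbers $o_{kl}$ telescope along at most $3K$ diagonals, so their sum is at most $3K\Lambda^2$. Averaging over the $2K^2$ cells proves the lemma. ∎

From now on, $\omega_0$ records $s(\theta)$ and $j(\theta,l/K)$, $1\le l\le K$, each to within $1/K$, and $\omega$ is the label of Lemma 5. We call a nonnegative quantity *negligible* if its mean tends to zero when first $n\to\infty$, then $K\to\infty$, and then $\alpha\to0$.

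### Step (4): Proof of part (1)

Let $n'=\lceil(1+\eta)n\rceil$. We first show that, for experiments with $n'$ observations satisfying $(*)$ and for any denoising families,

$$\limsup\{v_{n'}(0)-\mathbb Ee(\theta)\}\le0.\tag{B.10}$$

Fix a small $t>0$. Let $s_*\in[s_0,1]$ be the value of $s(\theta)$ rounded down, as recorded by $\omega_0$. For $s\le s_*$,

$$\Phi(\theta,s_*)-\Phi(\theta,s)\le\Phi(\theta,s_*)-\Phi(\theta,s(\theta))\le C/K.$$

Also $v_0^\omega(u)\le\mathbb E[R(\theta,u)\mid\omega]$, since the posterior mean minimizes squared error. Thus $\mathsf Q^\omega$ satisfies (B.5) with $b=C/K$. Lemmas 4(1) and 5 give

$$\mathbb Ev_n^\omega(2t)\le\mathbb Ee(\theta)+Ct+\text{negligible}.$$

By (B.9) and monotonicity on $[2t,3t]$, we have $v_n(3t)\le\mathbb Ev_n^\omega(2t)+o(1)$. Hence

$$\limsup\{v_n(3t)-\mathbb Ee(\theta)\}\le Ct.\tag{B.11}$$

*Removing the Gaussian side information.* Put $U=B(3t)$. Then

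$$\sum_{i>n}I(U;O_i\mid O^{i-1})\le I(U;\theta)\le\tfrac32nt\Lambda^2.$$

So some $i\in(n,n']$ satisfies

$$\iota:=I(U;O_i\mid O^{i-1})+\tau_i\le Ct/\eta+o(1).$$

Let $P$ and $P'$ be the averages of $P_J$ given $O^{i-1}$ and given $(O^{i-1},U)$. Compare each with the corresponding conditional law of $O_i$. Three applications of Pinsker's inequality give $\mathbb E\,\mathrm{TV}(P,P')\le C\sqrt\iota$.

The means of $yX$ under $P$ and $P'$ are $m_{i-1}(0)$ and $m_{i-1}(3t)$. Under either law, $y\langle X,u\rangle$ is bounded in $L^{4/3}$, uniformly over unit vectors $u$. Hölder's inequality gives

$$\|m_{i-1}(3t)-m_{i-1}(0)\|\le C\,\mathrm{TV}(P,P')^{1/4}.$$

Consequently,

$$v_{n'}(0)\le v_{i-1}(0)\le v_n(3t)+C\iota^{1/4}.$$

Combine this with (B.11) and let $t\to0$ to obtain (B.10).

The sequence was arbitrary. Hence there is $c_0=c_0(\eta,L,\Lambda)>0$ such that

$$v_{n'}(0)\le\mathbb Ee(\theta)+\eta/2\quad\text{whenever }\log(2D)\le c_0n,\ \mathcal K\le c_0n,\ \zeta\le c_0.\tag{B.12}$$

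*Construction of the estimator.* Replace each observation by

$$\big(\sqrt{1-u^2}\,X+uG,\ \ y/\sqrt{1-u^2}+uG_0\big),$$

where $G$ and $G_0$ are fresh standard Gaussians. This preserves $\mathbb E[yX]$ and condition 1 of Definition 2. For small $u>0$, it gives $\zeta\le c_0$. All the resulting laws have Lebesgue densities.

Put $\gamma=c_0n/\Lambda^2$. We claim that some $\mathbb B$-valued estimator satisfies

$$\mathbb E_P\exp\big\{\gamma\big(\|\widehat\theta-\theta\|^2-e(\theta)-\eta/2\big)\big\}\le1\tag{B.13}$$

for all these smoothed laws $P$.

The $\mathbb B$-valued estimators form a weakly compact convex subset of $L^2$ of a Gaussian measure on the sample space. Each constraint (B.13) defines a convex norm-closed subset, which is therefore weakly closed. It suffices to satisfy finitely many constraints. By the minimax theorem, it then suffices to satisfy each weighted average of them.

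Fix finitely many laws and weights summing to one. Let $\mathsf P$ be the joint law obtained by drawing $J$ with these weights and then $n'$ independent observations from $P_J$. At each sample point, choose $\widehat\theta$ to minimize the conditional expectation of the exponential in (B.13). Let $Z$ be the resulting value of the weighted average, and define

$$\frac{d\mathsf Q}{d\mathsf P}=Z^{-1}\exp\big\{\gamma\big(\|\widehat\theta-\theta\|^2-e(\theta)-\eta/2\big)\big\}.$$

The first-order condition says that $\widehat\theta=\mathbb E_{\mathsf Q}[\theta\mid O^{n'}]$, which lies in $\mathbb B$. Regard $\mathsf Q$ as a perturbed experiment. Since $\mathrm{KL}(\mathsf Q\|\mathsf P)\ge\mathcal K$,

$$\log Z\le\gamma\{v_{n'}(0)-\mathbb E_{\mathsf Q}e(\theta)-\eta/2\}-\mathcal K.$$

If $\mathcal K\le c_0n$, the right side is nonpositive by (B.12). Otherwise it is at most $\gamma\Lambda^2-c_0n=0$. This proves (B.13).

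Averaging the estimator over the added Gaussians preserves (B.13), by Jensen's inequality. Markov's inequality now bounds the failure probability in part (1) by $e^{-\gamma\eta/2}$.

### Step (5): Proof of part (2)

Now $J=\theta\sim\pi$, the noise is Gaussian, and $\mathcal K=\zeta=0$. It again suffices to argue along an arbitrary sequence satisfying $(*)$.

For each value $k$ of $\omega_0$, choose a point $\theta_k$ with that label. Put

$$s_k=s(\theta_k),\qquad \Phi_k=\Phi(\theta_k,s_k),\qquad \mathcal I_m(k)=\frac2nI(\theta;O^m\mid\omega_0=k).$$

Below, $k$ is regarded as random, with the law of $\omega_0$.

The conditional law of $\theta$ given a label value of probability $q$ is at most $\pi/q$. The divergence in (2) is then at most $\log(1/q)$, whose mean is bounded. Moreover, $j(\theta,\cdot)$ is $4\Lambda^2$-Lipschitz. It follows that

$$\sup_{s\le1}\Big|\int_0^sv_0^\omega-j(\theta_k,s)\Big|\quad\text{is negligible},\tag{B.14}$$

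and the same holds with $\omega_0$ in place of $\omega$.

Apply Lemma 4(2) to $\mathsf Q^\omega$, and average given $\omega_0=k$. Conditioning on a label changes a mutual information by at most the entropy of the label. By Lemma 5 and (B.14),

$$\mathcal I_n(k)\ge\Phi_k-\text{negligible}.\tag{B.15}$$

For the reverse bound, condition only on $\omega_0=k$. This changes the prior but not the sampling model. The Gaussian law maximizes entropy at a given variance, so isotropy and Jensen's inequality give

$$2I(\theta;O_i\mid O^{i-1},B(s))\le\log(1+v_{i-1}(s)).\tag{B.16}$$

Let $u=m/n\in[1/2,1]$ and $a=s_k/u$. Take $T_m$ uniform on $[0,\alpha]$, and put $T_i=T_m+a(m-i)/n$. By (B.1), (B.6) and (B.16), the $i$th increment of $2I(\theta;O^i,B(T_i))$ is at most

$$g(a)+a\{v_{i-1}(T_i)-v_{i-1}(T_i+a/n)\}.$$

The last term has mean at most $C/(n\alpha)$. Summing over $i\le m$ and using (B.14),

$$\begin{aligned}\mathcal I_m(k)&\le j(\theta_k,s_k)+u\,g(s_k/u)+\text{negligible}\\&\le\Phi_k+(1-u)\log s_k+(1-u)^2+\text{negligible}.\end{aligned}\tag{B.17}$$

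The second line uses $1-u+u\log u\le(1-u)^2$.

Take $m=n$ in (B.17), combine with (B.15), and average over $k$. This proves the formula for the mutual information.

Finally, fix $0<\eta'\le\eta$ and take $m=\lfloor(1-\eta')n\rfloor$. Let $V_k$ be the Bayes risk from $m$ observations given $\omega_0=k$. By (B.16),

$$\mathcal I_n(k)-\mathcal I_m(k)\le(1-u)\log(1+V_k).$$

Together with (B.15) and (B.17), this gives

$$\log(1+V_k)\ge\log(1/s_k)-\eta'-\text{negligible}.$$

Since $s_k\ge s_0$ and $|s_k-s(\theta)|\le1/K$, we obtain

$$\mathbb EV_k\ge\mathbb E_\pi e(\theta)-C\eta'-\text{negligible}.$$

Withholding the label, or using only $\lfloor(1-\eta)n\rfloor\le m$ observations, can only increase the Bayes risk. Letting $\eta'\to0$ completes the proof. ∎
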